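# One-Pass Kaplan–Meier Estimation Under Summable β-mixing: The Memory–Accuracy Trade-off up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Recursive estimators for censored data are meant to save storage, but their Kaplan–Meier weights depend on the whole sample. We determine how much must be remembered. Suppose that the observations are stationary with summable β-mixing coefficients, and that the probability of a follow-up longer than $\tau$ has a known positive lower bound. For $M\le\sqrt n$, we construct a one-pass algorithm that stores $M$ words and returns $M$ prescribed Kaplan–Meier integrals of functions of bounded variation on $[0,\tau]$ within $1/(M\sqrt n)$ of their full-sample values, in probability. Both bounds hold up to logarithmic factors. No smoothness or knowledge of the mixing rate is needed, and the censoring times may also be dependent. A matching lower bound holds already for independent data. In particular, polylogarithmic memory reproduces a Kaplan–Meier probability up to $o_P(n^{-1/2})$. The upper bound also applies to kernel density estimators and, under regularity conditions, to the Cox estimator. It extends to every polynomial mixing rate, with a slower rate that is not claimed to be optimal.

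**Keywords:** Censored Data, Kaplan–Meier Estimator, Kernel Estimator, Memory Lower Bound, β-mixing

## 1. Introduction

Consider positive lifetimes $T_1,T_2,\dots$, censored on the right by positive times $C_1,C_2,\dots$. We observe $X_i=(Y_i,\delta_i)$, where $Y_i=\min(T_i,C_i)$ and $\delta_i=\mathbb 1\{T_i\le C_i\}$. Successive records are often dependent. Following Volkonskii and Rozanov [17], we measure this by

$$\beta(l)=\sup_j\big\|\mathcal L(X_{\le j},X_{\ge j+l})-\mathcal L(X_{\le j})\otimes\mathcal L(X_{\ge j+l})\big\|_{TV}.$$

For an interval $B$ of indices, put

$$A_B(t)=\frac1{|B|}\sum_{i\in B}\delta_i\mathbb 1\{Y_i\le t\},\qquad H_B(t)=\frac1{|B|}\sum_{i\in B}\mathbb 1\{Y_i\ge t\}.$$

The subscript $n$ stands for $B=(0,n]$. The Kaplan–Meier estimator [8] and the associated kernel density estimator [6] are

$$\hat F_n(t)=1-\prod_{s\le t}\Big(1-\frac{A_n(s)-A_n(s-)}{H_n(s)}\Big),\qquad \hat f_n(t)=\frac1h\int_{[0,\tau]}K\Big(\frac{t-s}h\Big)d\hat F_n(s).$$

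Recursive versions of $\hat f_n$ were proposed by Slaoui [13] and, for β-mixing lifetimes, by Mar, Diouf and Deme [10], who motivate them by savings in storage. However, the estimator analysed in [10] weights each past observation by the current Kaplan–Meier estimate of the censoring law. New observations change the old weights, so the formula still calls for the whole sample. This raises the question of whether censored dependent data can be processed with little memory and no statistical loss.

Musta and Patilea [11] note the same obstacle for the Nelson–Aalen estimator. They work with independent data, using smoothing or a fixed grid. Online Cox estimators [14, 18] and the memory bounds of Quan and Lin [12] for regression also concern independent data.

There are two general methods that use $M$ words. A quantile sketch [1, 9] works for any data, but guarantees only an error of order $1/M$. Averaging the estimates from segments of length $M$ works to first order for independent data, where the Kaplan–Meier estimator is almost unbiased. Under dependence the segments carry a bias that averaging does not remove.

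We show that, under summable β-mixing, the best possible error is $1/(M\sqrt n)$ up to logarithms. This improves the sketching guarantee by a factor $\sqrt n$.

Our algorithm starts from the random halving used in [1, 9]. The new step is to keep the discarded points a little longer, measure the effect of their removal on the next observations, and add that effect back. Corrections at several scales are familiar from multilevel Monte Carlo [4, 7]. The analysis uses the $p$-variation calculus of Dudley and Norvaiša [5] and a variance bound in the spirit of Viennet [16]. The lower bound borrows ideas from the coin problem [3] and the gap-Hamming problem [15].

**The statistics.** A *basic curve* on $[0,\tau]$ has the form

$$u_B(t)=|B|^{-1}\sum_{i\in B}a(X_i)\mathbb 1\{Y_i\le t\},$$

where $a$ is bounded and $\le$ may be replaced by $<$, $\ge$ or $>$. A *risk-set curve* is obtained from basic curves by finitely many of the following operations:

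- composition $\Phi(u_B^1,\dots,u_B^r)$, where $\Phi$ is $C^2$ with bounded first and second derivatives;
- integration $t\mapsto\int_{[0,t]}u_B\,dA_B$ or $t\mapsto\int_{[0,t)}u_B\,dA_B$.

Replacing the averages by expectations gives the population curve, written $u$. All these curves have supremum norm and total variation bounded by a constant.

Fix $\kappa>0$, and let $\Omega_n$ be the event that at least $\kappa n$ of the $Y_i$ exceed $\tau$. Put $H_n'(t)=H_n(t)-A_n(t)+A_n(t-)$ and $\chi(x,y)=\int_0^1((1-s)x+sy)^{-1}ds$. On $\Omega_n$, with or without ties,

$$\Lambda_n(t):=\int_{[0,t)}\chi(H_n,H'_n)\,dA_n=-\log(1-\hat F_n(t-)),\qquad \hat F_n(t)=\int_{[0,t]}\frac{e^{-\Lambda_n}}{H_n}\,dA_n. \tag{1}$$

Extend $\chi$ from $[\kappa,1]^2$, and $e^{-l}/x$ from $[0,1/\kappa]\times[\kappa,1]$, to smooth functions with compact support. Then $\hat F_n$ coincides on $\Omega_n$ with a risk-set curve.

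**Random halving.** Fix an integer $M\ge1$. A *block* of level $\ell\ge0$ is an interval of indices $(jM2^\ell,(j+1)M2^\ell]$. Its neighbours of the same level are denoted by $B^-$ and $B^+$. Represent observation $i$ by the point $Y_i$ if $\delta_i=1$ and $Y_i\le\tau$, and by $\infty$ otherwise. All functions are taken to vanish at $\infty$.

Each block $B$ has a sample $\sigma_B$ of $M$ points, each with weight $|B|/M$. At level zero these are its own points. If $B$ has halves $B'$ and $B''$, sort the $2M$ points of their samples and pair consecutive points. In each pair, keep one point chosen by a fair coin and double its weight.

Put $e_B=\sigma_{B'}+\sigma_{B''}-\sigma_B$, with $e_B=0$ at level zero. Summing over the blocks $I\subseteq B$ gives

$$|B|\int g\,dA_B=\sigma_B(g)+\sum_{I\subseteq B}e_I(g). \tag{2}$$

**The estimator.** Let $V$ be a block or $(0,n]$. Its *inner pieces* are the maximal blocks $B$ such that $B^-\cup B\cup B^+\subseteq V$. They lie among the first three and last three blocks of their level in $V$, so there are $O(\log n)$ of them. The rest of $V$ consists of at most three *outer pieces*: the first and last complete blocks of level zero, and an incomplete remainder.

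We define an approximation $\tilde u_V$ by induction on the formula for $u$. If $u$ is basic, or if the interval has at most $M$ indices, use the exact curve. For a composition, apply $\Phi$ to the approximations of its arguments. For an integral $v=\int u\,dA$, define the signed measure $d\tilde v_V$ by

$$\begin{aligned}|V|\int w\,d\tilde v_V={}&\sum_{B\text{ inner}}\Big[\sigma_B(w\tilde u_{B^+})+\sum_{I\subseteq B}e_I(w\tilde u_{I^+})+\sigma_{B^-}\big(w(\tilde u_B-\tilde u_{B^+})\big)\Big]\\&+\sum_{B\text{ outer}}|B|\int wu_B\,dA_B .\end{aligned}\tag{3}$$

Taking $w=\mathbb 1_{[0,t]}$ or $\mathbb 1_{[0,t)}$ gives $\tilde v_V(t)$. Each call of (3) uses fresh coins and makes one subcall for each block on which it needs $\tilde u$.

In the bracket, a curve computed from one block is evaluated only at points chosen before that block begins. This is what permits a single pass. The second term repairs the halvings, and the third restores the first-order contribution of the risk sets of $B$.

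## 2. Hypotheses and Main Results

We use the following hypotheses.

$\mathbf{M_1}$. The sequence $(X_i)$ is strictly stationary. It may include covariates.

$\mathbf{M_2}$. $\mathbb P(Y_1>\tau)\ge2\kappa$ for a known $\kappa>0$.

$\mathbf{D}$. $\beta(l)=O(l^{-\nu})$ for some $\nu>0$. We put $\gamma=\min\{1/2,\ \nu/(1+\nu)\}$.

$\mathbf{K}$. The kernel $K$ is bounded and has bounded variation.

$\mathbf{H}$. The bandwidth is fixed in advance, and $n^{-a}\le h\le1/\log n$ for some $a<1/2$.

Since $\beta$ is nonincreasing, summable coefficients satisfy $\mathbf D$ with $\nu=1$, so that $\gamma=1/2$. In the model of [10], the coefficients of $(X_i)$ are at most those of $(T_i)$.

A one-pass algorithm reads each observation once. Its memory is the state carried from one observation to the next. A *word* holds one observation or $O(\log n)$ bits.

**Theorem 2.1.** *Assume $\mathbf{M_1}$ and $\mathbf D$. For every risk-set curve $u$ and every $\alpha>0$, there is a constant $C$ such that, for $n\ge3$ and $1\le M\le n$,*

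$$\mathbb P\Big(\sup_{t\in[0,\tau]}|\tilde u_n(t)-u_n(t)|>C(\log n)^C\Big(\frac{n^{-\gamma}}M+n^{-2\gamma}\Big)\Big)\le(\log n)^{-\alpha}.$$

*The values of $\tilde u_n$ at any $M$ points fixed in advance can be computed within $n^{-2}$, in one pass, with $CM(\log n)^C$ words. If the last operation in $u$ is an integration, the same holds for the integrals $\int w\,d\tilde u_n$ of any $M$ prescribed functions with $|w|\le1$. The algorithm does not use $\nu$.*

For the converse, a *$b$-bit estimator* has a state in $\{0,1\}^b$. Its updates and output are arbitrary measurable maps, which may depend on $n$, on the current index and on unlimited independent randomness.

**Theorem 2.2.** *There is an absolute constant $c>0$ with the following property. Let $n$ be large and $\log n\le b\le c\sqrt n$. For every $b$-bit estimator $F^*$, there are two independent i.i.d. sequences $(T_i)$ and $(C_i)$ on a grid of $O(b)$ points, with $\mathbb P(Y_1>\tau)=1/4$, such that*

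$$\mathbb P\Big(|F^*-\hat F_n(\tau)|>\frac{c}{b\sqrt n}\Big)\ge\frac12 .$$

The next three corollaries assume $\mathbf{M_1}$, $\mathbf{M_2}$ and $\mathbf D$ with $\nu\ge1$.

**Corollary 2.1.** *Let $M\le\sqrt n$, and prescribe $M$ functions with uniformly bounded supremum norms and variations. One pass with $O(M\log^Cn)$ words gives all their Kaplan–Meier integrals over $[0,\tau]$ with maximal error $O_P\big(\log^Cn/(M\sqrt n)\big)$.*

Suppose that durations are recorded with $O(\log n)$ bits and that $\kappa\le1/8$. Corollary 2.1 and Theorem 2.2 then show that the optimal worst-case error for reproducing $\hat F_n(\tau)$ with $b$ bits is

$$\frac1{b\sqrt n}\quad\text{up to powers of }\log n,\qquad \log^Cn\le b\le c\sqrt n .$$

Thus summable β-mixing costs at most logarithmic factors in comparison with independence.

**Corollary 2.2.** *Assume also $\mathbf H$, and let $K$ be the Gaussian kernel. One pass with $O(h^{-1}\log^Cn)$ words gives a curve $\tilde f_n$ such that*

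$$\sup_{t\in[0,\tau]}|\tilde f_n(t)-\hat f_n(t)|=o_P(n^{-1/2}).$$

*For any kernel satisfying $\mathbf K$, the same holds on a prescribed grid of $\lceil h^{-1}\log n\rceil$ points.*

This error is negligible on the scale $(nh)^{-1/2}$. Limit laws and uniform rates in probability on that scale therefore pass from $\hat f_n$ to $\tilde f_n$.

**Corollary 2.3.** *Let $X_i$ contain a bounded covariate $Z_i\in\mathbb R^k$. Let $U_n$ be the Cox score on $[0,\tau]$, divided by $n$, and let $\Theta$ be a known compact cube. Suppose that, with probability tending to one, $U_n$ has a zero $\hat\theta_n\in\Theta$ and the eigenvalues of $-\nabla U_n$ on $\Theta$ exceed a fixed positive constant. Then, for $M\le\sqrt n$, one pass with $O(M\log^Cn)$ words gives $\tilde\theta_n$ with $|\tilde\theta_n-\hat\theta_n|=O_P\big(\log^Cn/(M\sqrt n)\big)$.*

We have not optimized the powers of $\log n$, and we do not know whether Theorem 2.1 is sharp for $\nu<1$.

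The proofs rest on two classical results and five lemmas. Write $x\lesssim y$ for $x\le C(\log n)^Cy$, where $C$ does not depend on $n$, $M$ or the data. For a function $g$ on $[0,\tau]$, define

$$\operatorname{var}_r(g)=\sup\Big(\sum_j|g(t_j)-g(s_j)|^r\Big)^{1/r},\qquad \|g\|=\|g\|_\infty+\operatorname{var}_2(g),$$

where the supremum is over finite sequences $s_1\le t_1\le s_2\le t_2\le\cdots$. Let $\|g\|_{[M]}$ be the same norm with at most $M$ increments allowed. Then

$$\|g\|_{[M]}\le\min\{\|g\|,\ 3\sqrt M\,\|g\|_\infty\}. \tag{4}$$

For an interval $B\subseteq(0,n]$, put $\Delta_B=n^{-1}+\sum\|u_B-u\|$. This sum runs over $A$ and the basic curves in the formula under study. Finally, put

$$D_V=\frac1{|V|}\Big(\sum_{\text{blocks }I\subseteq V}|I|^2\Delta_I^2\Big)^{1/2}.$$

**Proposition 2.1.** *(a) (Love–Young [19, 5].) Let $g$ and $\rho$ have bounded variation, with $\rho$ right-continuous, and let $1\le r<2$. With $\zeta$ the Riemann zeta function,*

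$$\Big|\int_{(0,\tau]}g\,d\rho\Big|\le\big(1+\zeta(\tfrac12+\tfrac1r)\big)\,\|g\|\operatorname{var}_r(\rho).$$

*(b) (Berbee [2].) Suppose that each random vector $\xi_j$ has β-coefficient at most $\beta$ with $(\xi_1,\dots,\xi_{j-1})$. On an enlarged space there are independent $\xi_j^*$, with the same marginal laws, such that $\mathbb P(\xi_j^*\ne\xi_j)\le\beta$.*

Common jumps are allowed in (a). Indeed, Young's inequality for finite sums applies to step functions that take, in order, values of $g$, and such functions approximate $g$ uniformly.

**Lemma 2.1.** *Assume $\mathbf{M_1}$ and $\mathbf D$, and let $p=1+\min(\nu,1)$. Then $\mathbb E(|B|\Delta_B)^p\lesssim|B|$ for every interval $B\subseteq(0,n]$.*

The next three lemmas hold for every fixed data sequence. Probabilities in them refer only to the coins. An event is *overwhelming* if its probability is at least $1-n^{-c}$ for any prescribed $c$, with constants allowed to depend on $c$.

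**Lemma 2.2.** *Let $u$ be a risk-set curve. Partition an interval $V$ into intervals $B$, and put $p_B=|B|/|V|$. Then*

$$\|u_V-u\|\le C\Delta_V,\qquad \Big\|u_V-\sum_Bp_Bu_B\Big\|_\infty\lesssim\sum_Bp_B\Delta_B^2 .$$

**Lemma 2.3.** *Let $g_I$ be nonrandom bounded functions indexed by blocks in $(0,n]$. With overwhelming probability,*

$$\sup_t\Big|\sum_Ie_I(\mathbb 1_{[0,t]}g_I)\Big|\lesssim\frac1M\Big(\sum_I|I|^2\|g_I\|_{[M]}^2\Big)^{1/2}.$$

*The same holds with $[0,t)$.*

**Lemma 2.4.** *Let $u$ be a risk-set curve, and let $V$ be a block or $(0,n]$. There is a family $\mathcal E_V$ of subintervals of $V$, not depending on the data, with $|\mathcal E_V|\lesssim1$, such that with overwhelming probability*

$$\|\tilde u_V-u_V\|_\infty\lesssim\frac{D_V}M+Q_V,\qquad Q_V=\sum_{I\in\mathcal E_V}\frac{|I|}{|V|}\Delta_I^2. \tag{5}$$

*If $V$ is a block, then also*

$$\|\tilde u_V-u\|_{[M]}\lesssim D_V. \tag{6}$$

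**Lemma 2.5.** *Let $\eta$ and $z$ be uniform on $\{-1,1\}^r$, with $(\eta,S)$ independent of $z$. Suppose that $S$ and the map $\pi$ each take at most $e^\ell$ values, and put $S'=\pi(S,z)$. If $|a_j|\le1$ for all $j$, then*

$$\mathbb E\Big(\mathbb E\Big[\sum_ja_j\eta_jz_j\ \Big|\ \eta,S,S'\Big]\Big)^2\le8\ell .$$

## 3. Proofs

### 3.1. Proof of Lemma 2.1

We may assume that $\nu\le1$ and treat one basic curve with $|a|\le1$. Put $k=|B|$. Using independent randomization at atoms, write $Y_i$ as a nondecreasing function of a uniform variable $\xi_i$. The sequence $(X_i,\xi_i)$ is stationary and has the same mixing coefficients. For $J\subseteq[0,1]$, set

$$\rho(J)=\sum_{i\in B}\Big(a(X_i)\mathbb 1\{\xi_i\in J\}-\mathbb E\big[a(X_i)\mathbb 1\{\xi_i\in J\}\big]\Big).$$

Then $k\|u_B-u\|\le2\sup(\sum_j\rho(J_j)^2)^{1/2}$, where the supremum is over disjoint intervals $J_j$.

Choose $L$ with $n^2\le2^L<2n^2$. Let $\Xi$ be the vector of the $\rho(J)$ over dyadic intervals of length at least $2^{-L}$. Let $\rho_1$ and $\Xi_1$ be the same objects for $a\equiv1$.

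Every interval is a disjoint union of $O(L)$ such dyadic intervals and at most two parts of finest cells. On a finest cell $J$, the total mass of $|\rho|$ is at most $|\rho_1(J)|+2k2^{-L}$. Disjoint intervals use distinct dyadic intervals, so the Cauchy–Schwarz inequality gives

$$k^2\|u_B-u\|^2\lesssim|\Xi|^2+|\Xi_1|^2+1 .$$

It is therefore enough to prove that $\mathbb E|\Xi|^p\lesssim k$.

The vector $\Xi$ is a sum of $k$ centered vectors of Euclidean norm $\lesssim1$. The inner product of two of them is bounded and has mean zero under the product of their laws. At lag $l$, its mean is thus $\lesssim\beta(l)$ in absolute value. Hence a sum of $q$ consecutive vectors has second moment $\lesssim q^{2-\nu}$.

For $1\le x\le k$, cut $B$ into runs of length $q=\lceil x\rceil$, the last possibly shorter. Apply Proposition 2.1(b) separately to the odd and the even runs, and then use Chebyshev's inequality:

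$$\mathbb P(|\Xi|>x)\lesssim\frac kq\beta(q)+\frac{kq^{1-\nu}}{x^2}\lesssim kx^{-p}.$$

Since $|\Xi|\lesssim k$, integration gives $\mathbb E|\Xi|^p\lesssim\mathbb E\min(|\Xi|,k)^p\lesssim k$. ∎

### 3.2. Proof of Lemma 2.2

We first record three bounds. Let $u$ be a vector of population curves and let $z$ be any bounded vector function. An increment of $\Phi(u+z)-\Phi(u)$ between $s$ and $t$ is at most $C|z(t)-z(s)|+C\|z\|_\infty|u(t)-u(s)|$. As $u$ has bounded variation,

$$\|\Phi(u+z)-\Phi(u)\|\le C\|z\|,\qquad\text{and likewise for }\|\cdot\|_{[M]}. \tag{7}$$

Next, for a signed measure $\rho$ and an interval $J$, summation by parts gives

$$\Big|\int_Jw\,d\rho\Big|\le(\|w\|_\infty+\operatorname{var}_1w)\sup_{J'\subseteq J}|\rho(J')|, \tag{8}$$

with the supremum over subintervals. Applying this on disjoint intervals shows that, for a population curve $u$,

$$\Big\|\int_0^\cdot u\,d(A_B-A)\Big\|\le C\Delta_B. \tag{9}$$

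Finally, take $\theta=1/\log n$ and $1/r=(1+\theta)/2$. Hölder's inequality and $\Delta_B\ge1/n$ give $\operatorname{var}_r(A_B-A)\le2^\theta\Delta_B^{1-\theta}\le2e\Delta_B$. By Proposition 2.1(a), every $g$ of bounded variation satisfies

$$\Big\|\int_0^\cdot g\,d(A_B-A)\Big\|_\infty\lesssim\|g\|\,\Delta_B. \tag{10}$$

We now use induction on the formula. For basic curves the first claim holds by definition, and $u_V=\sum p_Bu_B$ exactly. By convexity, $\Delta_V^2\le\sum p_B\Delta_B^2$.

For a composition, the first claim follows from (7). The second follows from the induction hypothesis and the expansion

$$\Phi(u_B)=\Phi(u)+\nabla\Phi(u)\cdot(u_B-u)+O(\Delta_B^2),$$

applied to each $B$ and to $V$.

For $v_B=\int u_B\,dA_B$, write $v_B-v=\int u\,d(A_B-A)+\int(u_B-u)\,dA_B$. The first term is controlled by (9), and the second has total variation at most $C\Delta_B$. This proves the first claim. For the second, write

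$$v_B=\int u\,dA_B+\int(u_B-u)\,dA+\int(u_B-u)\,d(A_B-A).$$

The first term averages exactly over the partition. The second averages with an error controlled by the induction hypothesis. The third is $\lesssim\Delta_B^2$ by (10). ∎

### 3.3. Proof of Lemma 2.3

Fix $t$ and reveal the coins block by block, with halves before their parents. Given the earlier coins, the sorted pairs $(s_j,t_j)$ of a block $I$ of positive level are fixed, and

$$e_I(g)=\frac{|I|}{2M}\sum_{j=1}^M\pm\big(g(t_j)-g(s_j)\big)$$

with independent fair signs. Take $g=\mathbb 1_{[0,t]}g_I$. At most one pair straddles $t$, so the squared increments sum to at most $\|g_I\|_{[M]}^2$. The conditional expectation of $\exp(\lambda e_I(g))$ is therefore at most

$$\exp\big(\lambda^2|I|^2\|g_I\|_{[M]}^2/(8M^2)\big).$$

These bounds are nonrandom and can be multiplied over $I$. As $t$ varies, $[0,t]$ and $[0,t)$ select at most $n+1$ different sets of observations. Chernoff's inequality and a union bound finish the proof. ∎

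### 3.4. Proof of Lemma 2.4

We use induction on the formula. The total number of subcalls is polynomial in $n$, so their conclusions hold simultaneously with overwhelming probability.

For basic curves and for $|V|\le M$, the left side of (5) is zero. In these cases (6) follows from Lemma 2.2, since $\Delta_V\le D_V$ for a block. Composition preserves (5) because $\Phi$ is Lipschitz, and it preserves (6) by (7).

Now let $v=\int u\,dA$. Each block lies in $O(\log n)$ larger blocks, so

$$\sum_{I\subseteq V}|I|^2D_I^2\lesssim|V|^2D_V^2. \tag{11}$$

Also, $\sum_{I\subseteq B}|I|^2\le2|B|^2$ for every block $B$. With the convention $B^\pm=B$ for outer pieces, define

$$d\bar v_V=\sum_Bp_B\big[\tilde u_{B^+}\,dA_B+(\tilde u_B-\tilde u_{B^+})\,dA_{B^-}\big],$$

where $B$ runs over all pieces of $V$. By (2) and (3),

$$|V|\int w\,d(\tilde v_V-\bar v_V)=\sum_{B\text{ inner}}\Big[\sum_{I\subseteq B}e_I\big(w(\tilde u_{I^+}-\tilde u_{B^+})\big)-\sum_{I\subseteq B^-}e_I\big(w(\tilde u_B-\tilde u_{B^+})\big)\Big].$$

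The functions $\tilde u_I$ depend only on the data and the coins of the subcalls. They do not depend on the points at which they are evaluated. We may therefore condition on them and apply Lemma 2.3 to each of the $O(\log n)$ inner sums.

By (6) for $u$, we have $\|\tilde u_I-\tilde u_{I'}\|_{[M]}\lesssim D_I+D_{I'}$. Together with (11), this gives

$$\|\tilde v_V-\bar v_V\|_\infty\lesssim D_V/M. \tag{12}$$

To prove (6), let $V$ be a block, so that all its pieces are blocks. Then $\bar v_V-v$ is the sum of $\sum p_B\int u\,d(A_B-A)$ and the distribution function of a signed measure of total mass

$$\lesssim\sum_Bp_B(D_B+D_{B^+})\lesssim D_V.$$

By (9), $\|\bar v_V-v\|\lesssim D_V$. Combining this with (4) and (12) proves (6).

To prove (5), replace $\tilde u_B$ and $\tilde u_{B^+}$ in $\bar v_V$ by $u_B$ and $u_{B^+}$. By induction, this changes $\bar v_V$ uniformly by

$$\lesssim D_V/M+\sum_{B\text{ inner}}p_B(Q_B+Q_{B^+}).$$

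The resulting function is

$$\sum_Bp_B\Big[v_B-\int_0^\cdot(u_B-u_{B^+})\,d(A_B-A_{B^-})\Big].$$

By Lemma 2.2 and (10), its uniform distance from $v_V$ is $\lesssim\sum p_B(\Delta_{B^-}^2+\Delta_B^2+\Delta_{B^+}^2)$.

Let $\mathcal E_V$ consist of the pieces, the neighbours of the inner pieces, and the families $\mathcal E_B$ and $\mathcal E_{B^+}$ supplied by the induction for inner $B$. It has $\lesssim1$ members, and (5) follows from (12). ∎

### 3.5. Proof of Lemma 2.5

For a value $x$ of $S$, put $\mu_x=\mathbb E[z\mid\pi(x,z)]$ and $\Sigma_x=\mathbb E\mu_x\mu_x^\top$. Jensen's inequality gives $\Sigma_x\preceq\mathrm{Id}$. If a subset $G$ of the cube has barycenter $\mu$, then

$$\mathbb P(G)\,e^{|\mu|^2}\le\mathbb Ee^{\langle\mu,z\rangle}\le e^{|\mu|^2/2}.$$

Thus $|\mu|^2\le2\log(1/\mathbb P(G))$. Averaging over the level sets of $\pi(x,\cdot)$ gives $\operatorname{tr}\Sigma_x\le2\ell$.

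With $y=(a_j\eta_j)_j$, the quantity to be bounded is $\mathbb E\,y^\top\Sigma_Sy$. For an independent standard Gaussian vector $g$,

$$\mathbb Ee^{y^\top\Sigma_xy/4}=\mathbb Ee^{\langle y,\Sigma_x^{1/2}g\rangle/\sqrt2}\le\mathbb Ee^{g^\top\Sigma_xg/4}=\det(\mathrm{Id}-\Sigma_x/2)^{-1/2}\le e^{\ell}.$$

A second use of Jensen's inequality gives

$$\exp\big(\mathbb E\,y^\top\Sigma_Sy/4\big)\le\sum_x\mathbb Ee^{y^\top\Sigma_xy/4}\le e^{2\ell}.\qquad∎$$

### 3.6. Proof of Theorem 2.1

*Error.* Since $p\le2$ and $\gamma=1-1/p$, Lemma 2.1 gives

$$\mathbb ED_n^p\le n^{-p}\sum_I\mathbb E(|I|\Delta_I)^p\lesssim n^{-\gamma p},\qquad \mathbb EQ_n^{p/2}\lesssim n^{-p/2}\sum_{I\in\mathcal E_n}|I|^{1-p/2}\lesssim n^{-\gamma p}.$$

Markov's inequality and (5) give the stated bound.

*Memory.* We show by induction that $3M$ values of $\tilde u_V$, at points announced before $V$ begins, require $\lesssim M$ words. A basic curve needs one running sum per point. An interval of at most $M$ observations is stored. For a composition, the arguments are computed in parallel.

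For (3), keep the samples of the last four completed blocks of each level, and one total for each test function. The subcall on a block $I$ is needed only at the points of $e_{I^-}$, $\sigma_{I^-}$ and $\sigma_{(I^-)^-}$. There are at most $3M$ such points, and they are known before $I$ begins.

When the subcall ends, add its terms to the totals and release its memory. At most one subcall per level is active, so each integration multiplies the memory by $O(\log n)$.

All intermediate numbers, and the factors by which rounding errors grow, are bounded by a power of $n$. Sorting and halving involve only the observed durations. Hence $O(\log n)$ bits per computed number give accuracy $n^{-2}$. ∎

### 3.7. Proof of Theorem 2.2

Put $d=\lambda b$, where $\lambda$ is a large fixed integer, and rescale time so that $\tau=2d$. We choose $c$ after $\lambda$, with $c\lambda\le1$, so that $d\le\sqrt n$. The other constants in this proof are absolute.

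*The model.* Draw $\eta$ uniformly from $\{-1,1\}^d$. Put $\epsilon_j=(1+\eta_j)/2$ for $j\le d$, and $\epsilon_j=0$ for $j>d$. Let $J_i$ and $J_i'$ be uniform on $\{1,\dots,2d\}$, and let $z_i$ be fair signs, all independent. Set

$$T_i=2J_i-\frac{1+z_i}2,\qquad C_i=2J_i'-\epsilon_{J_i'}.$$

Given $\eta$, this is a model of the required kind. It suffices to prove the bound on average over $\eta$.

Cut $(0,n]$ into $m=\lfloor n/d\rfloor$ segments with lengths between $d$ and $2d$. Let $\mathcal J_s$ be the set of $j\le d$ such that, in segment $s$, no index has $J_i'=j$ and some index has $J_i=j<J_i'$. For each $j\in\mathcal J_s$, select the first such index and call its sign $z_j^s$.

Each $j\le d$ belongs to $\mathcal J_s$ with probability at least $(1-e^{-1/4})/4$. By independence of the segments and Chernoff's inequality, the following hold with probability tending to one:

- $\sum_s|\mathcal J_s|\ge c_1n$;
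- at least $n/5$ indices have $\min(J_i,J_i')>d$;
- $n/(8d)\le\#\{i:J_i'=j<J_i\}\le\#\{i:J_i'=j\}\le n/d$ for all $j\le d$.

Condition on values of $(J_i,J_i')$ with these properties, on the unselected signs and on the estimator's randomness. The vectors $\eta,z^1,\dots,z^m$ remain independent and uniform. The observations in segment $s$ depend only on $z^s$ and on the coordinates of $\eta$ outside $\mathcal J_s$.

*Linearization.* Define

$$R_j=\#\{i:\min(J_i,J_i')\ge j\},\quad L_j=\#\{i:J_i=j\le J_i',\ z_i=1\},\quad N_j=\#\{i:J_i'=j,\ T_i\ge2j\}.$$

Only $L_j$ depends on the selected signs, and $n/(8d)\le N_j\le n/d$. Consider the product of the Kaplan–Meier factors at $2j-1$ and $2j$. If $\epsilon_j=0$, it does not depend on the signs. If $\epsilon_j=1$, it equals

$$\frac{R_j-L_j}{R_j}\cdot\frac{R_{j+1}}{R_j-L_j-N_j}.$$

Consequently $\log(1-\hat F_n(\tau))$ is a function of $\eta$ plus $\sum_j\epsilon_j\phi_j(L_j)$, where

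$$\phi_j(x)=\log(R_j-x)-\log(R_j-N_j-x).$$

Between the extreme values of $L_j$ we have $R_j-N_j-x\ge n/5$. There, $1/(8nd)\le\phi_j'\le25/(nd)$ and $|\phi_j''|\le C/(n^2d)$. Moreover, $L_j-\mathbb EL_j=\frac12\sum_{s:\,j\in\mathcal J_s}z_j^s$, so $\sum_j\operatorname{Var}L_j\le n/4$.

Put $a_j=nd\,\phi_j'(\mathbb EL_j)/25\in[1/200,1]$. Taylor's formula gives

$$\log(1-\hat F_n(\tau))=\psi(\eta)+\frac{25}{4nd}\,(W^0+W+r),\qquad\mathbb E|r|\le C, \tag{13}$$

for some function $\psi$, where

$$W^0=\sum_s\sum_{j\in\mathcal J_s}a_jz_j^s,\qquad W=\sum_sW_s,\qquad W_s=\sum_{j\in\mathcal J_s}a_j\eta_jz_j^s .$$

*What the memory retains.* Add to the state the running value of $W^0$, with each $a_j$ rounded to a multiple of $1/n$. Since $b\ge\log n$, the enlarged state has at most $e^{4b}$ values.

Let $S_s$ be its value after segment $s$, and let $\mathcal G=\sigma(\eta,S_1,\dots,S_m)$. This σ-field determines $F^*$, and it determines $W^0$ within $1$.

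Given $\eta$, prescribing all the states imposes a separate condition on each $z^s$. The vectors $z^s$ are therefore independent given $\mathcal G$, and

$$\mathbb E[W_s\mid\mathcal G]=\mathbb E[W_s\mid\eta,S_{s-1},S_s].$$

After conditioning on the coordinates of $\eta$ outside $\mathcal J_s$, Lemma 2.5 applies with $S=S_{s-1}$ and $S'=S_s$. Thus

$$\sum_s\mathbb E\big(\mathbb E[W_s\mid\mathcal G]\big)^2\le32bm\le32n/\lambda .$$

On the other hand, the products $\eta_jz_j^s$ are independent fair signs. Hence $\sum_sW_s^2$ has mean at least $c_2n$ and variance at most $3nd=o(n^2)$. If $\lambda$ and $n$ are large, the inequalities of Markov and Chebyshev show that, with probability at least $0.9$,

$$\operatorname{Var}(W\mid\mathcal G)=\mathbb E\Big[\sum_sW_s^2\,\Big|\,\mathcal G\Big]-\sum_s\big(\mathbb E[W_s\mid\mathcal G]\big)^2\ge\frac{c_2n}2 .$$

On this event, apply the Berry–Esseen theorem conditionally on $\mathcal G$, using $|W_s|\le d$. An interval of length $x$ then contains $W$ with conditional probability at most $C(x+d)/\sqrt n$.

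*Conclusion.* We have $1-\hat F_n(\tau)\ge1/5$, and $|r|\le n^{1/4}$ with probability tending to one. If also $|F^*-\hat F_n(\tau)|\le c/(b\sqrt n)$, then (13) places $W$ in a $\mathcal G$-measurable interval of length $Cc\lambda\sqrt n+o(\sqrt n)$.

Since $d\le c\lambda\sqrt n$, this accuracy has probability at most $0.1+Cc\lambda+o(1)$. For small $c$, this is less than $1/2$. ∎

### 3.8. Proofs of the Corollaries

By $\mathbf{M_2}$ and Lemma 2.1, $\mathbb P(\Omega_n)\to1$. Let $\tilde F_n$ be the approximation of the curve in (1).

*Corollary 2.1.* Apply Theorem 2.1 with $\gamma=1/2$, and note that $n^{-1}\le1/(M\sqrt n)$. Inequality (8) passes from $\|\tilde F_n-\hat F_n\|_\infty$ to the integrals.

*Corollary 2.2.* Put $K_h=h^{-1}K(\cdot/h)$ and take $M=\lceil h^{-1}\log^{C+2}n\rceil$, with $C$ from Theorem 2.1. By (8) and $\mathbf H$,

$$\sup_t\Big|\int K_h(t-s)\,d(\tilde F_n-\hat F_n)(s)\Big|=O_P\Big(\frac{\log^Cn}h\Big(\frac1{M\sqrt n}+\frac1n\Big)\Big)=o_P(n^{-1/2}).$$

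This proves the statement for a grid.

For the Gaussian kernel, periodize $K_h$ with period $2\tau+2$ and keep the Fourier terms of index at most $h^{-1}\log n$ in absolute value. By the Gaussian decay of the kernel and of its Fourier transform, the resulting trigonometric polynomial $K_h^*$ is within $O(1/n)$ of $K_h$ in $C^1[-\tau,\tau]$.

The whole curve $\tilde f_n(t)=\int K_h^*(t-s)\,d\tilde F_n(s)$ is determined by $O(h^{-1}\log n)$ sine and cosine integrals, and it satisfies the same bound.

*Corollary 2.3.* The score is

$$U_n(\theta)=\frac1n\sum_i\delta_iZ_i\mathbb 1\{Y_i\le\tau\}-\int_{[0,\tau]}\frac{\sum_iZ_ie^{\theta^\top Z_i}\mathbb 1\{Y_i\ge t\}}{\sum_ie^{\theta^\top Z_i}\mathbb 1\{Y_i\ge t\}}\,dA_n(t).$$

On $\Omega_n$, each coordinate is the value at $\tau$ of a risk-set curve, with constants uniform over $\Theta$. The score is also holomorphic and bounded, uniformly in the data, on a fixed complex neighbourhood of $\Theta$ where $|\operatorname{Im}\theta^\top Z_i|\le1$.

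Tensor Chebyshev interpolation at $O(\log^kn)$ nodes therefore has error at most $1/n$, and its Lebesgue constant is $\lesssim1$. Apply Theorem 2.1 at these nodes with $\alpha=k+1$, and interpolate the outputs. This gives a function $\tilde U_n$ with $\sup_\Theta|\tilde U_n-U_n|\lesssim1/(M\sqrt n)$, with probability tending to one.

Let $\tilde\theta_n$ minimize $|\tilde U_n|$ on $\Theta$. The eigenvalue condition gives

$$|\tilde\theta_n-\hat\theta_n|\le C|U_n(\tilde\theta_n)|\le2C\sup_\Theta|\tilde U_n-U_n|.\qquad∎$$

## References

[1] Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z. and Yi, K. (2013). Mergeable summaries. *ACM Trans. Database Syst.* 38(4).

[2] Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematical Centre Tracts 112.

[3] Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. *Proc. FOCS.*

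[4] Dorfman, R. and Levy, K. Y. (2022). Adapting to mixing time in stochastic optimization with Markovian data. *Proc. ICML.*

[5] Dudley, R. M. and Norvaiša, R. (1999). *Differentiability of Six Operators on Nonsmooth Functions and p-Variation.* Lecture Notes in Mathematics 1703, Springer.

[6] Földes, A., Rejtő, L. and Winter, B. B. (1981). Strong consistency properties of nonparametric estimators for randomly censored data, II. *Period. Math. Hungar.* 12, 15–29.

[7] Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.

[8] Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* 53, 457–481.

[9] Karnin, Z., Lang, K. and Liberty, E. (2016). Optimal quantile approximation in streams. *Proc. FOCS.*

[10] Mar, M., Diouf, S. and Deme, E. H. (2024). Recursive kernel density estimators under censoring verifying an β-mixing dependence structure. *Amer. J. Theor. Appl. Statist.* 13(6), 255–265.

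[11] Musta, E. and Patilea, V. (2026). Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.

[12] Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

[13] Slaoui, Y. (2019). Smoothing parameters for recursive kernel density estimators under censoring. *Commun. Stoch. Anal.* 13(2), Article 2.

[14] Tarkhan, A. and Simon, N. (2024). An online framework for survival analysis: reframing Cox proportional hazards model for large data sets and neural networks. *Biostatistics* 25.

[15] Vidick, T. (2012). A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the gap-Hamming-distance problem. *Chicago J. Theoret. Comput. Sci.*

[16] Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. *Probab. Theory Related Fields* 107, 467–492.

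[17] Volkonskii, V. A. and Rozanov, Yu. A. (1959). Some limit theorems for random functions, I. *Theory Probab. Appl.* 4, 178–197.

[18] Wu, J., Chen, M.-H., Schifano, E. D. and Yan, J. (2021). Online updating of survival analysis. *J. Comput. Graph. Statist.* 30.

[19] Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* 67, 251–282.
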